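# LoRA and Privacy Without Noise: Resampled Projections Match the Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A LoRA step multiplies the gradient by a Wishart matrix. Hu, Düngler, Schölkopf and Sanyal showed that this step is not differentially private for matrix gradients, and concluded that LoRA needs additive noise. We prove the opposite for the final weights when the projection is redrawn at every step. For a wide layer with a smooth loss and an $\ell_2$ penalty, early-stopped training is private on every dataset. This holds with no added noise, with a public initialization, and even at rank one. For convex losses, privacy and error match Gaussian output perturbation up to a factor $1+o(1)$, and the leading constant is optimal in the high-privacy limit. At larger widths, privacy also holds for nonconvex losses. Composition cannot prove this, since a single step can reveal the dataset with certainty. We show instead that successive steps randomize the directions that each step leaves exposed.

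## 1 Introduction

Private training usually obtains differential privacy (DP) by adding Gaussian noise to gradients (Abadi et al., 2016). Low-Rank Adaptation (LoRA; E. Hu et al., 2022) is already randomized: a step from a fresh adapter multiplies the gradient by a Wishart matrix (Hao et al., 2024). Malekmohammadi and Farnadi (2025) observed that in wide layers the resulting fluctuations resemble the noise of DP-SGD. Can they replace it?

Y. Hu et al. (2026) studied this question through the *projection mechanism* $V\mapsto MV$, with $M\sim\mathsf W_d(I_d/r,r)$. They proved privacy for well-aligned vectors. For matrices, they showed that neighbouring inputs can be distinguished perfectly, and they turned to variants with additive noise.

Their negative result concerns one step. A trainer normally publishes only the final model, and several LoRA variants repeatedly merge the adapter and draw a new one. We therefore study the following algorithm, for an empirical risk $F_S$ on $\mathbb R^{d\times n}$ with an $\ell_2$ penalty of strength $\lambda$.

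**Definition 1 (Resampled projection descent).** Draw $W_0$ with i.i.d. $\mathcal N(0,\sigma_0^2)$ entries, and draw independent $M_t\sim\mathsf W_d(I_d/r,r)$. Set
$$W_{t+1}=W_t-\frac{r}{\lambda d}\,M_t\nabla F_S(W_t),\qquad 0\le t<T,$$
and release $(W_0,W_T)$.

Since $W_0$ is released, the projections are the only secret randomness. Our contributions are as follows.

(i) We prove that this algorithm is private in wide layers, on all datasets (Theorem 2). No alignment or spectral condition is placed on the gradients. The stopping time sets the privacy level.

(ii) For convex losses we match the Gaussian mechanism, including its leading constant. In the high-privacy limit, no private algorithm has a better constant (Proposition 3).

(iii) We show that privacy fails completely if the projection is frozen or if two consecutive iterates are released (Proposition 1).

**Organization.** Section 2 fixes the setting, and Section 3 describes the obstruction. Section 4 states the main theorem, sketches its proof and compares it with the Gaussian mechanism. Section 5 discusses related work and limitations. The appendix contains the full proofs.

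## 2 Preliminaries

Datasets have $N$ records, and neighbours differ in one record. We write $\|\cdot\|$ for the Frobenius norm. For linear maps, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ are the operator and Hilbert–Schmidt norms. Let $\Phi$ be the standard normal CDF and $G_\mu(y)=\Phi(\Phi^{-1}(y)+\mu)$, with $G_\mu(y)=1$ for $y\ge1$.

**Definition 2 (Gaussian DP).** An algorithm $\mathcal A$ is $(\mu,\delta)$-GDP if, for all neighbours $S,S'$ and events $E$,
$$\Pr(\mathcal A(S')\in E)\le G_\mu\big(\Pr(\mathcal A(S)\in E)+\delta\big)+\delta .$$

For $\delta=0$ this is the notion of Dong et al. (2022). It is exactly the guarantee of adding $\mathcal N(0,\sigma^2I)$ to a query of sensitivity $\mu\sigma$. In general it implies $(\varepsilon,\delta_\mu(\varepsilon)+(1+e^\varepsilon)\delta)$-DP for every $\varepsilon\ge 0$, where $\delta_\mu(\varepsilon)=\sup_y(G_\mu(y)-e^\varepsilon y)$ is the privacy profile of the Gaussian mechanism.

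**Losses.** A record $z$ supplies the inputs $X_z\in\mathbb R^{d\times m}$ of the layer, with $\|X_z\|\le1$, and a $C^3$ loss $\ell_z$ on its outputs. Frozen weights are absorbed into $\ell_z$. We assume
$$\|\nabla\ell_z\|\le L,\qquad \|\nabla^2\ell_z\|_{\rm HS}\le\beta,\qquad \|\nabla^2\ell_z(\pi)-\nabla^2\ell_z(\pi')\|_{\rm HS}\le\rho\|\pi-\pi'\|,$$
and set
$$F_S(W)=\frac1N\sum_{z\in S}\ell_z(X_z^\top W)+\frac\lambda2\|W\|^2 .$$
For example, a softmax head on pretrained features has a convex loss with $L=\sqrt2$, $\beta=1$ and $\rho=3$.

**Resampled LoRA iterates the projection mechanism.** Attach an adapter $W+A^\top B^\top$, where $B=0$ and $A\in\mathbb R^{r\times d}$ has i.i.d. $\mathcal N(0,1/r)$ entries. The gradient in $A$ vanishes. One gradient step followed by a merge therefore changes $W$ by a multiple of $A^\top A\,\nabla F_S(W)$. Repeating this with a fresh $A$ gives Definition 1.

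## 3 Negative Results for Exposed or Frozen Projections

The obstruction noted by Y. Hu et al. is symmetry: $V^\top MV$ is always a symmetric matrix. It survives any amount of training with a frozen projection.

**Proposition 1.** Let $n\ge2$. There are neighbouring datasets with linear losses whose outputs have mutually singular laws if either

(i) two consecutive iterates are released, or

(ii) $(W_0,W_T)$ is released, for any $T\ge1$, and all steps use the same $M$.

*Proof.* Let all losses in $S$ be zero. In $S'$, give one record $X=e_1$ and $\ell(\pi)=L\pi_1$. The gradient is $\lambda(W+\gamma e_1e_1^\top)$, with $\gamma=0$ for $S$ and $\gamma=L/(\lambda N)$ for $S'$.

The released pair $(W,W^+)$ satisfies $W^+-W=Q(W+\gamma e_1e_1^\top)$, where $Q=-\frac rdM_t$ in (i) and $Q=(I-\frac rdM)^T-I$ in (ii). Since $Q$ is symmetric, the $(2,1)$ and $(1,2)$ entries of $W^\top(W^+-W)$ differ by $\gamma(We_2)^\top Qe_1$. This is zero under $S$. Under $S'$ it is almost surely nonzero, because $Qe_1\ne0$ almost surely and $We_2$ has a density and is independent of $Q$. ∎

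## 4 Privacy of the Last Iterate

### 4.1 Setting and Main Theorem

Define
$$\sigma=\sigma_0(1-r/d)^{T/2},\qquad \mu=\frac{2L}{\lambda N\sigma}.$$

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $\delta\in(0,1/2)$, $rT\ge d$ and
$$\Lambda\ge\max\Big\{10,\ \log\frac{dN}\delta,\ \frac{rT}d,\ \frac\beta\lambda,\ \frac{\beta\sigma}L,\ \frac{\rho\sigma}\lambda\Big\}.$$
Suppose that either

(a) the losses are convex and $d\ge\Lambda^C\big(n+r+L^2/(\lambda\sigma_0)^2\big)$, or

(b) the losses are possibly nonconvex and $d\ge\Lambda^C\big(n+r+L^2/(\lambda\sigma)^2\big)$.

Then resampled projection descent is $\big((1+1/\Lambda)\mu,\ \delta\big)$-GDP.

In case (a), let $W_S^*$ minimize $F_S$ and fix any test input with $\|X\|\le1$. With probability at least $1-\delta$,
$$\frac\lambda2\|W_T-W_S^*\|^2\le F_S(W_T)-F_S(W_S^*)\le\Big(1+\frac1\Lambda\Big)\frac\lambda2\,nd\sigma^2=\Big(1+\frac1\Lambda\Big)\frac{2ndL^2}{\lambda N^2\mu^2},$$
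and $\|X^\top(W_T-W_S^*)\|\le\Lambda^C\sqrt n\,\sigma+(\sigma/\sigma_0)^2L/\lambda$.

To read the conditions, fix $L,\beta,\rho,\lambda,\sigma_0$ and a target $\mu$, and let $N$ be large. The stopping time is $T=\Theta((d/r)\log N)$. Condition (a) becomes
$$d\ge(n+r)\,\mathrm{polylog}(dN/\delta).$$
Thus $N$ may far exceed $d$, and $r$ may be far below $n$. Condition (b) also requires $d\ge N^2\mu^2\,\mathrm{polylog}(dN/\delta)$.

### 4.2 Proof Sketch

We deform $F_S$ continuously into $F_{S'}$. At the same time we move the Gaussian factors of the projections so that $W_T$ stays exactly fixed. Gaussian integration by parts gives the privacy cost of this motion.

**The gradient stays regular (Appendix B).** With high probability, all singular values of $V_t=\nabla F_S(W_t)$ stay close to $\lambda\sigma_0\sqrt d\,(1-r/d)^{t/2}$. The columns of $V_t$ also stay nearly orthogonal to every record's inputs. We prove both facts for every dataset.

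**Most of the change can be absorbed step by step (Appendix C).** A change $E$ in the gradient can be absorbed by one projection, up to a remainder governed by $V_t^\top E$. The remainder is small by near-orthogonality. The total cost is dominated by a Gaussian of variance about $\mu^2$, which gives the sharp constant.

**The remainder can be cancelled exactly (Appendix D).** A small remainder is not enough, since the test in Proposition 1 detects arbitrarily small changes. The symmetry constraints, however, move with $V_t$. We split a short final block of steps into two halves. Through the curvature of the penalty, the first half changes the gradient seen by the second, and this interaction reaches all the missing directions. Cancelling the remainder then costs $o(\mu)$.

### 4.3 Comparison with the Gaussian Mechanism

For convex losses, $W_S^*$ has sensitivity $2L/(\lambda N)$ (Chaudhuri et al., 2011). Releasing $W_S^*+\mathcal N(0,\sigma^2I)$ is therefore $(\mu,0)$-GDP, with mean squared error $nd\sigma^2$. Theorem 2(a) matches both quantities up to the factor $1+1/\Lambda$ and the slack $\delta$.

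One can also compare with noisy gradient descent. The entries of $(M_t-I)V_t$ have standard deviation about $\lambda\sigma_0\sqrt{d/r}\,(1-r/d)^{t/2}$. If they were independent Gaussian noise, composition would give the parameter $\mu\sqrt{(1-r/d)(1-\sigma^2/\sigma_0^2)}$. For $\sigma\ll\sigma_0$, Theorem 2 asymptotically delivers this value for the last iterate.

The next result bounds the possible improvement.

**Proposition 3.** For all $\mu,\gamma>0$ there are $k_0,\delta_0>0$ such that the following holds when $N\ge k_0nd$. Every $(\mu,\delta_0)$-GDP algorithm $\widehat W$ has, on some dataset of linear losses,
$$\mathbb E\|\widehat W-W_S^*\|^2\ge(1-\gamma)\,\frac{nd}{e^{\mu^2}-1}\Big(\frac{2L}{\lambda N}\Big)^2 .$$

Projecting $W_T$ onto the ball of radius $L/\lambda$ and taking $\delta$ small turns Theorem 2(a) into a bound in expectation. Asymptotically, that bound is within a factor $(e^{\mu^2}-1)/\mu^2=1+O(\mu^2)$ of the best possible.

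## 5 Discussion and Open Questions

**Related works.** The closest work is Y. Hu et al. (2026). Their positive results for matrices need additive noise, and their noise-free result covers one step on aligned vectors. Malekmohammadi and Farnadi (2025) analyse the Gaussian sketch of the gradient under an eigenvalue lower bound. The merged weights apply the sketching matrix a second time, which causes Proposition 1. Resampled adapters are studied as optimizers by Hao et al. (2024) and Malinovsky et al. (2024).

For $n=1$, Definition 1 is zeroth-order descent with exact directional derivatives. Gupta et al. (2025) show that such methods can fail to be private, using objectives whose gradient vanishes identically on one dataset. Our penalty excludes this. Wang and Tang (2026) obtain guarantees for vectors under a gradient-discrepancy condition, by composition. The idea that a ridge term can make a sketch private goes back to Blocki et al. (2012) and Sheffet (2019).

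Standard last-iterate analyses use additive noise at every step (Feldman et al., 2018; Altschuler and Talwar, 2022; Bok et al., 2024). Bertazzi et al. (2025) use changes of measure on that noise. Watkins and Arora (2026) apply a change of variables to a single perturbation of the objective.

Our method borrows from stochastic analysis. Degenerate noise spreading through interactions is the phenomenon of Hörmander (1967), and the minimum-norm field in Appendix D is standard in Malliavin calculus (Nualart, 2006). Controls that leave a small remainder appear in Hairer and Mattingly (2006). Lemma 4 is a finite-dimensional form of an argument found in Üstünel and Zakai (2000). The use of the Gaussian isoperimetric function follows Bakry and Ledoux (1996).

**Discussion.** We have not optimized $C$, so Theorem 2 gives no numerical certificate at present-day widths. It treats one layer with $n\ll d$, full gradients and exact arithmetic. The penalty must pass through the projection. The random starting point is usual for a new head but not for an inner adapter, and some offset is necessary: from $W_0=0$, a dataset of zero losses never moves. Square layers, several layers, minibatches and nonconvex losses at moderate width remain open.

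# Appendix

## A Mathematical Preliminaries

**Interpolation and scaling.** Fix neighbours $S,S'$. For $\tau\in[0,1]$, run the algorithm on $F=(1-\tau)F_S+\tau F_{S'}$. Replace $F(W)$ by $F(sW)/(\lambda s^2)$ with $s=\sigma\sqrt d$, and keep the names $L,\beta,\rho$ for the rescaled constants. Then
$$F(W)=\tfrac12\|W\|^2+\sum_{i=1}^{N+1}w_i(\tau)\,\ell_i(X_i^\top W),$$
where $w_i\ge0$, $\sum w_i=1$ and $\sum|w_i'|=2/N$. The iteration becomes
$$W_{t+1}=W_t-Y_tY_t^\top V_t,\qquad V_t=\nabla F(W_t),$$
where $Y_t\in\mathbb R^{d\times r}$ has i.i.d. $\mathcal N(0,1/d)$ entries.

Put $\eta=r/d$, $s_t=(1-\eta)^{(t-T)/2}\ge 1$, $\zeta=\Lambda^{-C/2}$ and $\Delta=2L/N$. The entries of $W_0$ have variance $s_0^2/d$, and the hypotheses give
$$n+r\le\zeta^2d,\quad 1\le\eta T\le\Lambda,\quad \Delta=\frac\mu{\sqrt d},\quad \beta\le\Lambda,\quad \rho\le\Lambda\sqrt d,\quad \frac\beta N\le\Lambda\sqrt d\,\Delta. \tag{1}$$
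Moreover, $L\le\zeta s_0$ in case (a) and $L\le\zeta$ in case (b).

**Conventions.** We write $x\lesssim y$ if $x\le\Lambda^{c_0}y$ for an absolute $c_0$ independent of $C$. The symbol $\tilde O(y)$ denotes a scalar or matrix of norm $\lesssim y$. We choose $C$ last, so any fixed positive power of $\zeta$ overcomes these factors.

Let $p=\Lambda^4$ and $\|\xi\|_q=(\mathbb E\|\xi\|^q)^{1/q}$. By Markov's inequality, $\|\xi\|_p\lesssim y$ implies $\|\xi\|\lesssim y$ except with probability $e^{-p}$. We use at most $e^{3\Lambda}$ exceptional events, each of probability at most $2e^{-p}$. For each $\tau$, all statements made *with overwhelming probability* (w.o.p.) therefore hold together, except with probability $e^{-\Lambda^3}$.

**Standard facts.** For fixed matrices $A,B$ of compatible sizes and $2\le q\le2p$,
$$\|A^\top(Y_tY_t^\top-\eta I)B\|_q\lesssim\sqrt{\eta/d}\,\|A\|\|B\|,\qquad \|\operatorname{tr}A(Y_tY_t^\top-\eta I)\|_q\lesssim\sqrt{\eta/d}\,\|A\|. \tag{2}$$
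For $q=2$ this is a variance computation. Hypercontractivity for quadratic Gaussian polynomials gives $\|\cdot\|_q\le(q-1)\|\cdot\|_2$. If $B$ has $n$ columns, the first bound is at most $\sqrt\eta\,\zeta\|A\|\|B\|_{\rm op}$.

For matrix-valued martingale differences, Burkholder's inequality gives
$$\Big\|\sum_t\xi_t\Big\|_q^2\le q^2\sum_t\|\xi_t\|_q^2. \tag{3}$$
We also use that the singular values of a $j\times j'$ standard Gaussian matrix, $j\ge j'$, lie within $\sqrt{j'}+x$ of $\sqrt j$, except with probability $2e^{-x^2/2}$.

If $Y$ has i.i.d. $\mathcal N(0,1/d)$ entries and $v(Y)$ is a Lipschitz vector field, Gaussian integration by parts reads
$$\mathbb E[\partial_vf]=\mathbb E[f\,\mathsf S(v)],\qquad \mathsf S(v)=d\langle Y,v\rangle-\operatorname{div}v .$$
It holds for locally Lipschitz $f$ whose gradient grows at most polynomially. In particular, $\mathsf S(v)$ is centred.

**Lemma 4.** If $v$ is Lipschitz and $\sqrt d\|v\|+\|Dv\|_{\rm HS}\le A$ almost everywhere, then $\|\mathsf S(v)\|_p\lesssim A$.

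*Proof.* For $x=\pm1/(2A)$, the map $Y\mapsto Y+xv(Y)$ is a bi-Lipschitz bijection. When $\|B\|_{\rm HS}\le1/2$, we have $\log\det(I+B)\ge\operatorname{tr}B-\|B\|_{\rm HS}^2$. Changing variables gives
$$1=\mathbb E\big[\det(I+xDv)\,e^{-xd\langle Y,v\rangle-x^2d\|v\|^2/2}\big]\ge e^{-1/4}\,\mathbb Ee^{-x\mathsf S(v)}.$$
Hence $\mathbb Ee^{|\mathsf S(v)|/(2A)}\le3$, which implies the moment bound. ∎

Let $\mathcal I=\Phi'\circ\Phi^{-1}$ be the Gaussian isoperimetric function.

**Lemma 5.** Let $\xi\in[0,1]$ be a random variable with mean $y\in[\delta/2,1-\delta/2]$.

(i) If $R\sim\mathcal N(0,s^2)$, then $|\mathbb E\xi R|\le s\,\mathcal I(y)$.

(ii) If $R$ is centred, then $|\mathbb E\xi R|\le4\|R\|_p\,\mathcal I(y)$.

(iii) If $R=0$ w.o.p. and $\|R\|_2\lesssim d\mu$, then $\mathbb E|R|\le\zeta\mu\,\mathcal I(y)$.

*Proof.* In (i), the extremal $\xi$ is the indicator of a tail of $R$. Next put $y_*=\min(y,1-y)\ge e^{-\Lambda}/2$. Concavity of $\mathcal I$ gives $\mathcal I(y)\ge y_*/2$. Hölder's inequality, applied to $\xi$ or $1-\xi$, gives $|\mathbb E\xi R|\le\|R\|_p\,y_*^{1-1/p}$, proving (ii). For (iii), use $\mathbb E|R|\le\|R\|_2e^{-\Lambda^3/2}$ and $\zeta^{-2}\le d\le e^\Lambda$. ∎

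## B Regularity of the Trajectory

Define
$$\Gamma_t=\|V_t^\top V_t/s_t^2-I\|_{\rm op}+\max_i\|X_i^\top V_t\|/s_t .$$

**Lemma 6.** There is a number $\zeta_1$, with $\zeta\le\zeta_1\lesssim\zeta$, such that for every $\tau$, w.o.p. $\max_{t\le T}\Gamma_t\le\zeta_1$. In case (a), the error bounds of Theorem 2 hold w.o.p.

*Proof.* Let $W^*$ minimize $F$ in case (a), and put $W^*=0$ in case (b). In both cases $\|W^*\|\le L\le\zeta s_0$. Write $U_t=W_t-W^*$ and $g(U)=\nabla F(W^*+U)-U$, so that $V_t=U_t+g(U_t)$. Then
$$\|g(U)\|\le\beta\max_i\|X_i^\top U\|\ \text{ in case (a)},\qquad \|g(U)\|\le\zeta\ \text{ in case (b)}.$$
Let $\nu_0$ be the first time at which $\|U_t\|_{\rm op}>2s_t$ or $\|g(U_t)\|>\sqrt\zeta\,s_t$.

*Near-orthogonality.* Define $Q_0=W_0$ and
$$Q_{t+1}=(1-\eta)Q_t-\mathbf 1_{t<\nu_0}(Y_tY_t^\top-\eta I)V_t .$$
For $j<t$ we have $(1-\eta)^{t-1-j}s_j\le2s_t$. Thus (2) and (3) give $\|X^\top Q_t\|_p\lesssim\sqrt{n/d}\,s_t$ for each fixed $X$ with $\|X\|\le1$.

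For $t<\nu_0$, the difference $\bar U_t=U_t-Q_t$ satisfies
$$\bar U_{t+1}=(1-\eta)\bar U_t-\eta\,g(Q_t+\bar U_t),\qquad \bar U_0=-W^* .$$
In case (b) this gives $\|\bar U_t\|\le\zeta$. In case (a), convexity and $\eta(1+\beta)\le1$ make the right side $(1-\eta)$-Lipschitz in $\bar U_t$. Hence $\|\bar U_{t+1}\|\le(1-\eta)\|\bar U_t\|+\eta\|g(Q_t)\|$, and w.o.p.
$$\|\bar U_t\|\le(1-\eta)^tL+\tilde O\big(\sqrt{n/d}\,s_t\big). \tag{4}$$
In both cases, w.o.p. for all $t\le\min(\nu_0,T)$,
$$\max_i\|X_i^\top U_t\|+\|g(U_t)\|\lesssim\zeta s_t. \tag{5}$$

*Singular values.* Fix a unit vector $x\in\mathbb R^n$, and put $u_t=U_tx/s_t$, $g_t=g(U_t)x/s_t$ and $v_t=u_t+g_t$. Expanding the update gives
$$(1-\eta)\big(\|u_{t+1}\|^2-\|u_t\|^2\big)=\eta\|u_t\|^2-\|Y_t^\top u_t\|^2+\|Y_t^\top g_t\|^2+v_t^\top Y_t(Y_t^\top Y_t-I)Y_t^\top v_t .$$
W.o.p. $\|Y_t^\top Y_t-I\|_{\rm op}\lesssim\zeta$ for every $t$.

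If $b_j$ is determined by the past and $\|b_j\|\le3$, then conditionally $\|Y_j^\top b_j\|^2\sim\|b_j\|^2\chi_r^2/d$. The martingale Bernstein inequality gives, except with probability $2e^{-z}$,
$$\Big|\sum_{j<t}\big(\|Y_j^\top b_j\|^2-\eta\|b_j\|^2\big)\Big|\lesssim\frac{\sqrt{rTz}+z}d .$$
For $z=3n+p$ the right side is $\lesssim\zeta$. Apply this to $u_j,g_j,v_j$, set to zero from time $\nu_0$ on, and to every $x$ in a $1/4$-net of the sphere of size at most $9^n$. Since $\|g_j\|^2\le\zeta$ before $\nu_0$, summing the identity gives $\|u_t\|^2=\|u_0\|^2+\tilde O(\zeta)$ on the net.

The singular values of $U_0/s_0$ are $1+\tilde O(\zeta)$ w.o.p. Therefore
$$\|U_t^\top U_t/s_t^2-I\|_{\rm op}\lesssim\zeta\qquad\text{for }t\le\min(\nu_0,T). \tag{6}$$

Bounds (5) and (6) force $\nu_0>T$ and give $\Gamma_t\lesssim\zeta$. In case (a),
$$F(W_T)-F(W^*)\le\tfrac12\|U_T\|^2+\tfrac\beta2\max_i\|X_i^\top U_T\|^2\le\tfrac n2\big(1+\tilde O(\zeta)\big).$$
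Undoing the scaling gives the risk bound, and strong convexity gives the distance bound. The bound for a test input follows from (4) and the estimate on $X^\top Q_T$. ∎

## C Absorbing the Change Step by Step

Choose an integer $k$ such that $K=2kr$ and $\theta=K/d$ satisfy $\sqrt\zeta\le\theta\le2\sqrt\zeta$. Then
$$\zeta\le\theta^2,\qquad n\le\theta^3K,\qquad \theta^{-2}\le\sqrt d .$$
This section treats the steps $t<T_0:=T-2k$.

Let $\nu=\min\{t:\Gamma_t>3\zeta_1\}$. Write $H_t=\nabla^2F(W_t)-I$ and
$$\Delta_t=\sum_iw_i'X_i\nabla\ell_i(X_i^\top W_t).$$
For $t<\nu$ and every matrix $J$, the definition of $\Gamma_t$ gives
$$\|\Delta_t\|\le\Delta,\quad \|H_tJ\|\le\beta\|J\|,\quad \|V_t^\top\Delta_t\|\lesssim\zeta s_t\Delta,\quad \|V_t^\top H_tJ\|\lesssim\zeta s_t\|J\|. \tag{7}$$

For $t<\nu$ put $V_t^\dagger=V_t(V_t^\top V_t)^{-1}$ and $E_t=\Delta_t+H_tJ_t$. Set both to zero for $t\ge\nu$. Here $J_0=0$ and
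$$h_t=-V_t^\dagger E_t^\top Y_t,\qquad B_t=V_t^\dagger E_t^\top Y_tY_t^\top V_t,\qquad J_{t+1}=(I-Y_tY_t^\top)J_t+B_t .$$

A dot denotes the derivative $\partial_\tau+\partial_h$. It moves $\tau$ at unit speed and moves $Y_t$ with velocity $h_t$ for $t<T_0$. We claim that $\dot W_t=J_t$ for $t\le\min(\nu,T_0)$. Indeed, for $t<\nu$, $\dot W_t=J_t$ implies $\dot V_t=J_t+E_t$. Since $h_t^\top V_t=-Y_t^\top E_t$,
$$\dot W_{t+1}=J_t-h_tY_t^\top V_t-Y_th_t^\top V_t-Y_tY_t^\top(J_t+E_t)=J_{t+1}.$$

**Lemma 7.** $\max_{t\le T_0}\|J_t\|_{2p}\lesssim\zeta\Delta$.

*Proof.* Call this maximum $j$, which is finite, and put $\kappa=\Delta+\Lambda j$. Let $\mathbb E_t$ denote conditioning on the past before step $t$. By (2), (7) and $\eta\le\zeta^2$,
$$\|\mathbb E_tB_t\|_{2p}\lesssim\eta\zeta\kappa,\qquad \|E_t^\top Y_tY_t^\top V_t\|_{2p}\lesssim\sqrt\eta\,\zeta s_t\kappa,\qquad \|V_t^{\dagger\top}Y_tY_t^\top J_t\|_{2p}\lesssim\sqrt\eta\,\zeta j/s_t .$$
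Consequently $\|B_t\|_{2p}\lesssim\sqrt\eta\,\zeta\kappa$ and $\|\langle Y_tY_t^\top J_t,B_t\rangle\|_p\lesssim\eta\zeta^2j\kappa$.

Next, $\|I-Y_tY_t^\top\|_{\rm op}^2\le1+\|Y_t\|_{\rm op}^4\mathbf 1\{\|Y_t\|_{\rm op}^2>2\}$. The last term is independent of $J_t$, and its $L^p$ norm is $\lesssim e^{-d/(40p)}\le\eta\zeta$. Expanding the square therefore gives
$$\|J_{t+1}\|^2\le\|J_t\|^2+2\langle J_t,B_t-\mathbb E_tB_t\rangle+R_t,\qquad \|R_t\|_p\lesssim\eta(\zeta j\kappa+\zeta^2\kappa^2).$$
Sum over $t$ and apply (3) to obtain $j^2\lesssim\zeta j\kappa+\zeta^2\kappa^2$. Thus $j\lesssim\zeta(\Delta+\Lambda j)$, and the last term can be absorbed on the left. ∎

The field $h_t$ is linear in $Y_t$, with coefficients determined by the past. Integrating by parts in each $Y_t$ separately gives the weight
$$\mathsf S(h)=-d\sum_{t<T_0}\operatorname{tr}\big(V_t^\dagger E_t^\top(Y_tY_t^\top-\eta I)\big).$$

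**Lemma 8.** For $\xi$ and $y$ as in Lemma 5, $|\mathbb E\,\xi\,\mathsf S(h)|\le(1+\tilde O(\zeta))\,\mu\,\mathcal I(y)$.

*Proof.* Let $\Delta_t^\perp=\mathbf 1_{t<\nu}(I-V_t^\dagger V_t^\top)\Delta_t$. By (7) and Lemma 7, $\|E_t-\Delta_t^\perp\|_p\lesssim\zeta\Delta$. By (2) and (3), this difference contributes to $\mathsf S(h)$ a centred term with $L^p$ norm $\lesssim\zeta\mu$. Lemma 5(ii) handles that term. Since $V_t^\top\Delta_t^\perp=0$, what remains is
$$\mathcal M=-d\sum_{t<T_0}\langle Y_t^\top\Delta_t^\perp,\ Y_t^\top V_t^\dagger\rangle .$$

Given the past and $Y_t^\top V_t$, the $t$-th term is exactly a centred Gaussian, with variance $\omega_t=d\|\Delta_t^\perp V_t^{\dagger\top}Y_t\|^2$. Since $\sum_{t<T}s_t^{-2}\le1/\eta$,
$$\sum_t\mathbb E_t\omega_t\le\frac{r\Delta^2}{1-3\zeta_1}\sum_ts_t^{-2}\le\frac{\mu^2}{1-3\zeta_1}.$$
By (2) and (3), $\|\sum_t(\omega_t-\mathbb E_t\omega_t)\|_p\lesssim\mu^2/\sqrt d$. So w.o.p. $\sum_t\omega_t\le\bar\mu^2$, for a deterministic $\bar\mu=(1+\tilde O(\zeta))\mu$.

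Stop $\mathcal M$ just before its accumulated variance would exceed $\bar\mu^2$. Call the result $\mathcal M^\circ$, and its accumulated variance $\omega^\circ$. Successive conditioning gives $\mathbb Ee^{ix\mathcal M^\circ+x^2\omega^\circ/2}=1$ for all real $x$. Hence, for an independent standard normal $Z$,
$$\mathcal M^\circ+\sqrt{\bar\mu^2-\omega^\circ}\,Z\sim\mathcal N(0,\bar\mu^2).$$
The added term is uncorrelated with $\xi$, so Lemma 5(i) gives $|\mathbb E\xi\mathcal M^\circ|\le\bar\mu\,\mathcal I(y)$. Finally, $\mathcal M-\mathcal M^\circ$ vanishes w.o.p. and has $L^2$ norm at most $2\mu$, so Lemma 5(iii) applies to it. ∎

## D Exact Cancellation in the Final Block

Write $\bar W=W_{T_0}$, $V=V_{T_0}$, $J=J_{T_0}$ and $\bar\Delta=\Delta+\theta^{-2}\|J\|$. Lemma 7 gives $\|\bar\Delta\|_p\lesssim\Delta$.

In this section $t$ ranges over the last $2k$ steps. Collect their factors in $Y=[Y_{T_0}\cdots Y_{T-1}]\in\mathbb R^{d\times K}$, with halves $Y^{(1)}$ and $Y^{(2)}$. Put $\Xi=\sum_t\Delta_t^\top Y_tY_t^\top V_t$ and
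$$\Theta=\max\Big\{\frac{\|Y^\top Y-I\|_{\rm op}}{5\sqrt\theta},\ \max_i\frac{\|Y^\top X_i\|}{2\sqrt\theta},\ 10\max_{j=1,2}\Big\|\frac2\theta V^\top Y^{(j)}Y^{(j)\top}V-I\Big\|_{\rm op},\ \frac{\|\Xi\|}{\theta^{7/4}\Delta}\Big\}.$$

On $\{\nu>T_0\}$ we have $\|V^\top V-I\|_{\rm op}\lesssim\theta$. Gaussian concentration therefore makes the first three entries at most $1$ w.o.p. For the fourth, stop the sum defining $\Xi$ at $\nu$. By (7), its conditional means add up to $\tilde O(\theta\zeta\Delta)$. By (2) and (3), its martingale part has $L^p$ norm $\lesssim\sqrt\theta\,\zeta\Delta$. Thus $\Theta\le1$ w.o.p.

Let $\psi$ equal $1$ on $(-\infty,1]$, equal $0$ on $[2,\infty)$, and be linear in between. Let $\mathcal D=D_YW_T$.

**Lemma 9.** Condition on the past before step $T_0$, with $\nu>T_0$. On $\{\Theta<3\}$ there is a $C^1$ field $u(Y)$ with $\dot W_T+\mathcal Du=0$. The field $v=\psi(\Theta)u$, extended by zero, is Lipschitz and satisfies
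$$\sqrt d\,\|v\|+\|Dv\|_{\rm HS}\lesssim\theta^{1/4}\sqrt d\,\bar\Delta .$$

*Proof.* All estimates below are deterministic and hold on $\{\Theta<3\}$.

**Step 1: a fixed-point equation.** Stack the matrices $a_t=Y_t^\top V_t$ into $a\in\mathbb R^{K\times n}$. Let $\Pi_t$ select the rows belonging to steps before $t$. Then $W_t=\bar W-Y\Pi_ta$ and $W_T=\bar W-Ya$. Let $\operatorname{tril}$ keep the $r\times r$ blocks strictly below the diagonal. The recursion is equivalent to
$$a=\mathcal G(Y,a):=Y^\top V-\operatorname{tril}(Y^\top Y)\,a+\mathcal L(Y,a),$$
where
$$\mathcal L_t=\sum_iw_iY_t^\top X_i\varphi_{it},\qquad \varphi_{it}=\nabla\ell_i(\pi_{it})-\nabla\ell_i(X_i^\top\bar W),\qquad \pi_{it}=X_i^\top(\bar W-Y\Pi_ta).$$

Dyadic splitting writes $\operatorname{tril}(B)$ as a sum of $\lceil\log_22k\rceil$ matrices, each a direct sum of submatrices of $B$. Taking $B=Y^\top Y-I$ gives $\|\operatorname{tril}(Y^\top Y)\|_{\rm op}\lesssim\sqrt\theta$. Also $\|\varphi_{it}\|\lesssim\sqrt\theta\|a\|_{\rm op}$, so $\|\mathcal L\|\lesssim\theta\|a\|_{\rm op}$. It follows that
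$$\|a\|_{\rm op}\le2\sqrt\theta,\qquad \|a-Y^\top V\|_{\rm op}\lesssim\theta. \tag{8}$$

Let $a^{(j)}$ be $a$ with the rows outside half $j$ set to zero. By (8) and the third entry of $\Theta$, its singular values are at least $\sqrt\theta/2$. So $q_j=a^{(j)}(a^{(j)\top}a^{(j)})^{-1}$ is supported on half $j$, with
$$a^\top q_j=I,\qquad \|q_j\|_{\rm op}\le2/\sqrt\theta .$$

Regard $(Y,a)$ for now as independent variables. Then $\|D\pi_{it}\|_{\rm op}\lesssim\sqrt\theta$, so $\|D\varphi_{it}\|_{\rm HS}\lesssim\sqrt\theta$. Together with $\|\varphi_{it}\|\lesssim\theta$, this gives
$$\|\partial_a\mathcal G\|_{\rm op}\lesssim\sqrt\theta,\qquad \partial_Y\mathcal G[h]=h^\top V-\operatorname{tril}(h^\top Y+Y^\top h)\,a+\tilde O(\theta\|h\|). \tag{9}$$
The solution $a(Y)$ has derivative $Da=(I-\partial_a\mathcal G)^{-1}\partial_Y\mathcal G$, of operator norm at most $3$.

**Step 2: the Jacobian is onto.** For $R\in\mathbb R^{d\times n}$ define
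$$\|R\|_\sharp=\theta^{-1/2}\|R\|+\theta^{-1}\|V^\top R\| .$$
We claim that, for all $P,R\in\mathbb R^{d\times n}$,
$$|\langle P,R\rangle|\lesssim\|\mathcal D^*P\|\,\|R\|_\sharp. \tag{10}$$

Let $b$ solve $(I-\partial_a\mathcal G)^*b=Y^\top P$, so that $Y^\top P=b+\tilde O(\sqrt\theta\|b\|)$. Put $\Sigma=\operatorname{tril}(ba^\top)+\operatorname{tril}(ba^\top)^\top$, and note that $\|\Sigma\|\le4\sqrt\theta\|b\|$. Since $\mathcal Dh=-ha-Y\,Da[h]$, (9) yields
$$-\mathcal D^*P=Z+\tilde O(\theta\|b\|),\qquad Z:=Pa^\top+Vb^\top-Y\Sigma .$$
Write $\epsilon=\|Z\|$.

Let $\Pi$ be the orthogonal projector onto $\ker a^\top$. Then $Z\Pi=V(\Pi b)^\top-Y\Sigma\Pi$. The singular values of $[V\ Y]$ are $1+\tilde O(\sqrt\theta)$, so $\|\Pi b\|\le2\epsilon$. Because $b-\Pi b=aq_1^\top(b-\Pi b)$,
$$\|b\|\le2\sqrt\theta\,\|b^\top q_1\|+10\epsilon. \tag{11}$$

Every step of the second half follows every step of the first. Hence $q_2^\top\Sigma q_1=q_2^\top ba^\top q_1=q_2^\top b$. Using (8) and $\|Y^\top Y-I\|_{\rm op}\lesssim\sqrt\theta$, we obtain the key identity
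$$q_2^\top Y^\top Zq_1=q_2^\top b+b^\top q_1-q_2^\top\Sigma q_1+\tilde O(\|b\|)=b^\top q_1+\tilde O(\|b\|).$$
The term $\Sigma$ comes from the penalty. Without it, this identity would control only the symmetric part of $b^\top q_1$.

The identity gives $\|b^\top q_1\|\lesssim\epsilon/\theta+\|b\|$. Combining this with (11),
$$\|b\|\lesssim\epsilon/\sqrt\theta,\qquad \|b^\top q_1\|\lesssim\epsilon/\theta .$$
In particular, $\epsilon\le2\|\mathcal D^*P\|$. Finally,
$$P=Zq_1+Y\Sigma q_1-Vb^\top q_1=-Vb^\top q_1+\tilde O(\epsilon/\sqrt\theta),$$
which proves (10).

Taking $R=P$ in (10) gives $\|P\|\lesssim\theta^{-1}\|\mathcal D^*P\|$, so $\mathcal D$ is onto. Put $\mathcal D^+=\mathcal D^*(\mathcal D\mathcal D^*)^{-1}$. Taking $P=(\mathcal D\mathcal D^*)^{-1}R$ then gives
$$\|\mathcal D^+R\|\lesssim\|R\|_\sharp,\qquad \|(\mathcal D\mathcal D^*)^{-1}R\|\lesssim\theta^{-1}\|R\|_\sharp. \tag{12}$$

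**Step 3: second derivatives.** For a symmetric bilinear map $\mathcal B$, define
$$[\mathcal B]=\max\Big\{\sup_{\|x\|=1}\|\mathcal B(x,\cdot)\|_{\rm HS},\ \sup_{\|b\|=1}\|\langle b,\mathcal B\rangle\|_{\rm HS}\Big\}.$$
This is at most the full Hilbert–Schmidt norm of $\mathcal B$. Composing with linear maps multiplies it by at most their operator norms. We use two counting rules:

- The map $B\mapsto AB$, on matrices with $j$ columns, has Hilbert–Schmidt norm $\sqrt j\|A\|$. The same holds for $B\mapsto BA$ on matrices with $j$ rows.
- The form $(A,B)\mapsto\langle b,AB\rangle$, with inner dimension $j$, has Hilbert–Schmidt norm $\sqrt j\|b\|$.

We claim that
$$[D^2\mathcal G]\lesssim\sqrt K,\qquad [D^2a]\lesssim\sqrt K. \tag{13}$$

In directions $(h,\alpha)$ and $(h',\alpha')$, the second derivative of $\operatorname{tril}(Y^\top Y)a$ is
$$\operatorname{tril}(h^\top h'+h'^\top h)\,a+\operatorname{tril}(h^\top Y+Y^\top h)\,\alpha'+\operatorname{tril}(h'^\top Y+Y^\top h')\,\alpha .$$
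The counting rules apply with $j\le K$ in every case but one. The exception is the first term paired with an output $b$. That form is $\langle\Sigma,h^\top h'\rangle$, with $\Sigma$ built from $b$ as in Step 2. Its norm is $\sqrt d\|\Sigma\|\le4\sqrt K\|b\|$.

For $\mathcal L$ it suffices to treat one index $i$. The terms $h_t^\top X_iD\varphi_{it}$ have squared full Hilbert–Schmidt norm at most $\sum_tr\|D\varphi_{it}\|_{\rm HS}^2\lesssim K$. By Cauchy–Schwarz, the terms $Y_t^\top X_iD^2\varphi_{it}$ contribute at most $\|Y^\top X_i\|\max_t[D^2\varphi_{it}]$. Here
$$D^2\varphi_{it}=\nabla^3\ell_i[D\pi_{it},D\pi_{it}]+\nabla^2\ell_i\,D^2\pi_{it}.$$
The first summand contributes $\lesssim\rho\theta\lesssim\sqrt K$, by (1). For the second, $\|\langle b,D^2\pi_{it}\rangle\|_{\rm HS}\le2\sqrt K\|b\|$. Summing over an eigenbasis of $\nabla^2\ell_i$ bounds its full Hilbert–Schmidt norm by $2\beta\sqrt K$.

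This proves the first bound in (13). The second follows from
$$D^2a[h,h']=(I-\partial_a\mathcal G)^{-1}D^2\mathcal G\big[(h,Da[h]),(h',Da[h'])\big].$$

Extend $\|\cdot\|_\sharp$ to linear maps by using Hilbert–Schmidt norms. Then (12) gives $\|\mathcal D^+\mathcal A\|_{\rm HS}\lesssim\|\mathcal A\|_\sharp$. Since $\|V^\top Y\|_{\rm op}\lesssim\sqrt\theta$ and $\|V\|\lesssim\sqrt K$,
$$\|\mathcal A\|_\sharp\lesssim\theta^{-1}\|\mathcal A\|_{\rm HS},\qquad \|Y\mathcal A\|_\sharp\lesssim\theta^{-1/2}\|\mathcal A\|_{\rm HS},\qquad \|h\mapsto h\alpha\|_\sharp\lesssim\theta^{-1}\sqrt K\|\alpha\|. \tag{14}$$
Apply these bounds, (13) and the counting rules to
$$D^2W_T[h,h']=-h\,Da[h']-h'Da[h]-YD^2a[h,h'].$$
The result is
$$\|D^2W_T[h,\cdot]\|_\sharp\lesssim\theta^{-1}\sqrt K\|h\|,\qquad \|\langle P,D^2W_T\rangle\|_{\rm HS}\lesssim\sqrt K\|P\|. \tag{15}$$

**Step 4: the source term.** Move $(\bar W,\tau)$ with velocity $(J,1)$, holding $(Y,a)$ fixed. The resulting derivative $c$ of $\mathcal G$ has blocks $c_t=Y_t^\top A_t$, where
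$$A_t=J+\sum_iX_i\gamma_{it},\qquad \gamma_{it}=w_i\nabla^2\ell_i(\pi_{it})[X_i^\top J]+w_i'\nabla\ell_i(\pi_{it}).$$
We now regard these quantities as functions of $Y$, with $a=a(Y)$. By (1),
$$\sum_i\max_t\|\gamma_{it}\|\lesssim\bar\Delta,\qquad \sum_i\max_t\|D\gamma_{it}\|_{\rm HS}\lesssim\sqrt\theta\,(\rho\|J\|+\beta/N)\lesssim\sqrt K\bar\Delta .$$

Split $Dc=c'+c''$, where $c'[h]_t=h_t^\top A_t$ and $c''[h]_t=\sum_iY_t^\top X_iD\gamma_{it}[h]$. Then
$$\|c\|\lesssim\sqrt\theta\,\bar\Delta,\qquad \|c'\|_{\rm HS}\lesssim\sqrt K\bar\Delta,\qquad \|c''\|_{\rm HS}\lesssim\sqrt{\theta K}\,\bar\Delta. \tag{16}$$

The product $c^\top a$ satisfies the stronger bounds
$$\|c^\top a\|\lesssim\theta^{7/4}\bar\Delta,\qquad \|D(c^\top a)\|_{\rm HS}\lesssim\theta\sqrt K\bar\Delta. \tag{17}$$
The first holds because $c^\top a=\Xi+\tilde O(\|J\|)$. For the second, there are three terms. The map $h\mapsto c'[h]^\top a=\sum_tA_t^\top h_ta_t$ has squared Hilbert–Schmidt norm $\sum_t\|A_t\|^2\|a_t\|^2\lesssim n\theta\bar\Delta^2$. The map $c^\top Da$ obeys the same bound, and $n\theta\le\theta^4K$. The term containing $c''$ is bounded by (8) and (16).

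**Step 5: the field.** First take $u_1=-V^\dagger c^\top$, where $V^\dagger=V(V^\top V)^{-1}$. Define $\mathcal Eb=b-\partial_Y\mathcal G[V^\dagger b^\top]$ for $b\in\mathbb R^{K\times n}$. By (8) and (9), $\|\mathcal E\|_{\rm op}\lesssim\theta$.

When $Y$ also moves with velocity $u_1$, the velocity $\alpha$ of $a$ satisfies $\alpha=c+D\mathcal G[(u_1,\alpha)]$. Rearranging and differentiating this equation gives
$$(I-\partial_a\mathcal G)\alpha=\mathcal Ec,\qquad (I-\partial_a\mathcal G)D\alpha[h]=\mathcal E\,Dc[h]+D^2\mathcal G\big[(u_1,\alpha),(h,Da[h])\big].$$
By (13) and (16), $\|\alpha\|\lesssim\theta^{3/2}\bar\Delta$ and $\|D\alpha\|_{\rm HS}\lesssim\sqrt{\theta K}\,\bar\Delta$.

The remaining velocity of $W_T$ is
$$R=\dot W_T+\mathcal Du_1=J+V^\dagger c^\top a-Y\alpha .$$
By (14) and (17), $\|R\|_\sharp\lesssim\theta^{3/4}\bar\Delta$ and $\|DR\|_\sharp\lesssim\sqrt K\bar\Delta$.

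Set $P=(\mathcal D\mathcal D^*)^{-1}R$, $u_2=-\mathcal D^*P$ and $u=u_1+u_2$. Then $u$ is $C^1$ and $\dot W_T+\mathcal Du=0$. By (12),
$$\|u_2\|\lesssim\theta^{3/4}\bar\Delta,\qquad \|P\|\lesssim\theta^{-1/4}\bar\Delta .$$
Differentiating $\mathcal Du_2=-R$ determines the component of $Du_2$ orthogonal to $\ker\mathcal D$. Differentiating $u_2=-\mathcal D^*P$ determines its component in $\ker\mathcal D$. Together with (15), this gives
$$\|Du_2\|_{\rm HS}\lesssim\|DR\|_\sharp+\|D^2W_T[u_2,\cdot]\|_\sharp+\|\langle P,D^2W_T\rangle\|_{\rm HS}\lesssim\theta^{-1/4}\sqrt K\bar\Delta .$$
Adding $u_1$ and using $K=\theta d$, we obtain $\|u\|\lesssim\sqrt\theta\,\bar\Delta$ and $\|Du\|_{\rm HS}\lesssim\theta^{1/4}\sqrt d\,\bar\Delta$.

It remains to differentiate the cutoff. The first three entries of $\Theta$ have gradients of norm $\lesssim\theta^{-1}$. Bound (17) with $J=0$ gives $\|D\Xi\|_{\rm HS}\lesssim\theta\sqrt K\Delta$. Hence $\|\nabla\Theta\|\lesssim\theta^{-1/4}\sqrt d$, and the product rule gives the stated bound on $v$. The field $v$ is Lipschitz because it is locally Lipschitz and supported in the compact set $\{\Theta\le2\}$. ∎

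## E Proof of Theorem 2

The error bounds were proved in Lemma 6. For privacy, let $f=f(W_0,W_T)$ be smooth and compactly supported, with values in $[0,1]$. Define
$$\chi_1=\psi\Big(\max_{t\le T_0}\Gamma_t/\zeta_1\Big),\qquad \chi=\chi_1\psi(\Theta),\qquad y(\tau)=\mathbb E[f\chi].$$
For each $\tau$, $\chi=1$ w.o.p. The function $f\chi$ is locally Lipschitz in $\tau$ and the Gaussian variables, and its derivatives grow at most polynomially. So $y$ is Lipschitz, and for almost every $\tau$ we may differentiate under the expectation.

On $\{\chi>0\}$ we have $\nu>T_0$ and $\Theta<2$. There Lemma 9 gives $(\partial_\tau+\partial_h+\partial_u)f=0$, since $W_0$ does not move. Integration by parts yields
$$y'(\tau)=-\mathbb E[f\chi\,\mathsf S(h)]-\mathbb E[f\chi_1\mathsf S(v)]+\mathbb E[f\dot\chi].$$
Suppose that $y\in[\delta/2,1-\delta/2]$. We bound the three terms in absolute value.

*First term.* Lemma 8 gives the bound $(1+\tilde O(\zeta))\mu\,\mathcal I(y)$.

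*Second term.* Apply Lemmas 4 and 9 conditionally on the past before step $T_0$. They show that $\chi_1\mathsf S(v)$ is centred, with $L^p$ norm $\lesssim\theta^{1/4}\sqrt d\,\|\bar\Delta\|_p\lesssim\theta^{1/4}\mu$. Write $f=f\chi+f(1-\chi)$. Parts (ii) and (iii) of Lemma 5 bound the term by $\tilde O(\theta^{1/4})\mu\,\mathcal I(y)$.

*Third term.* The derivative $\dot\chi$ vanishes almost everywhere on $\{\chi=0\}\cup\{\chi=1\}$, so it is zero w.o.p. Elsewhere, $|\dot\Gamma_t|\lesssim\Delta+\|J_t\|$ for $t\le T_0$. In the final block, $\dot V$, $\dot a=(I-\partial_a\mathcal G)^{-1}c$ and $\dot W_t=J-Y\Pi_t\dot a$ are all $\tilde O(\bar\Delta)$. Hence $\|\dot\Xi\|\lesssim(\Delta+\beta/N)\bar\Delta\lesssim\sqrt d\,\Delta\bar\Delta$. Altogether,
$$|\dot\chi|\lesssim d\Big(\Delta+\theta^{-2}\max_{t\le T_0}\|J_t\|\Big).$$
Lemma 7 and $(T+1)^{1/p}\le2$ give $\|\dot\chi\|_2\lesssim d\Delta$. Lemma 5(iii) then bounds the term by $\zeta\mu\,\mathcal I(y)$.

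For $C$ large enough, we conclude that $|y'|\le\mu'\mathcal I(y)$ whenever $y\in[\delta/2,1-\delta/2]$, where $\mu'=(1+1/\Lambda)\mu$. Let $\bar y$ be $y$ clipped to this interval. Then $\Phi^{-1}(\bar y(\tau))$ is $\mu'$-Lipschitz, so
$$\mathbb E_{S'}f\le\bar y(1)+\delta\le G_{\mu'}(\bar y(0))+\delta\le G_{\mu'}(\mathbb E_Sf+\delta)+\delta .$$
Finally, approximate the indicator of any event by such functions $f$, in $L^1$ of the sum of the two output laws. ∎

## F Proof of Proposition 3

Let $k=\lfloor N/(nd)\rfloor$. To each entry $(i,j)$ assign $k$ records with $X=e_i$ and $\ell(\pi)=\pm L\pi_j$. Give the remaining records zero loss. If $\kappa_{ij}$ of the $k$ signs are negative, then
$$(W_S^*)_{ij}=\frac{2L}{\lambda N}\Big(\kappa_{ij}-\frac k2\Big).$$
Draw the $\kappa_{ij}$ independently and uniformly from $\{0,\dots,k\}$. It suffices to show that the induced estimate $\hat\kappa$ of each count has mean squared error at least $v=(1-\gamma)/(e^{\mu^2}-1)$.

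Suppose this fails along a sequence of $(\mu,\delta)$-GDP algorithms with $k\to\infty$ and $\delta\to0$. Let $P_k$ be the law of $\hat\kappa-\kappa$ at an entry where it fails, and let $P_k'$ be its shift by one.

By concavity of $G_\mu$, Definition 2 extends from events to test functions $f$ with values in $[0,1]$. Consecutive values of $\kappa$ come from neighbouring datasets. Averaging over the counts, and using concavity again, gives
$$\int f\,dP_k'\le G_\mu\Big(\int f\,dP_k+o(1)\Big)+o(1).$$

The laws $P_k$ are tight, so a subsequence converges weakly to a law $P$ with second moment at most $v$. Let $P'$ be its shift by one. The inequality passes to the limit for continuous $f$, and then extends to measurable $f$ by approximation.

By Blackwell's theorem (see Dong et al., 2022), a pair satisfying this inequality is a common post-processing of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. Hence $\chi^2(P'\|P)\le e^{\mu^2}-1$. The means of $P'$ and $P$ differ by one, so Cauchy–Schwarz (the Chapman–Robbins inequality) gives
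$$1\le\operatorname{Var}(P)\,\chi^2(P'\|P)\le v\,(e^{\mu^2}-1)=1-\gamma,$$
a contradiction. ∎
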